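# The breakdown point of oblivious regression for every design matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression $y=X\beta^*+\eta$ with a fixed design $X\in\mathbb R^{n\times d}$. The noise entries are independent and symmetric, have magnitude at most $1$ with probability at least $\alpha$, and are otherwise arbitrary. Estimation is known to be possible when $X$ is sufficiently well-spread. Chen and d'Orsi found two families of designs on which no estimator has bounded error, and asked what happens for the remaining designs.

For every design, we determine the smallest $\alpha$ that permits bounded error, up to a factor polylogarithmic in $n$. The answer is arithmetic. The only obstruction is a large finite subset of the column span in which every coordinate either takes few values or lies in a short arithmetic progression. For every design in general position the threshold is $\tilde\Theta(d/n+1/\sqrt n)$. For heavily replicated designs it is governed by the heights of rational subspaces. The proof combines an entropy argument with Freiman's theorem and the reverse Minkowski theorem.

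## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and column span $V$. The following notion measures how many vectors of $V$ can be formed from simple sets of coordinate values.

**Definition 1.1 (Trap).** For a finite set $A\subset\mathbb R$, let $\operatorname{len}(A)$ be the least $\ell\ge0$ such that $A$ lies in an arithmetic progression with $\ell+1$ terms, or $\infty$ if there is none. For $a\in(0,1]$ put
$$\operatorname{cost}_a(A)=\min\{a\log|A|,\ a^2\operatorname{len}(A)^2\}.$$
A finite set $\mathcal B\subset V$ with $|\mathcal B|\ge2$ is an *$a$-trap* if its coordinate projections $\mathcal B_i=\{v_i:v\in\mathcal B\}$ satisfy
$$\sum_{i=1}^n\operatorname{cost}_a(\mathcal B_i)\le\log|\mathcal B|.$$
Let $\kappa(X)$ be the supremum of all $a$ for which an $a$-trap exists.

We show that $\kappa(X)$ determines how much oblivious corruption the design can withstand.

**Oblivious regression.** Call a real random variable *$\alpha$-admissible* if it is symmetric and lies in $[-1,1]$ with probability at least $\alpha$.

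**Problem 1.2 (Oblivious linear regression).** We observe $X$ and $y=X\beta^*+\eta$, where the $\eta_i$ are independent and $\alpha$-admissible. Their laws are unknown and may differ from row to row. An estimator has *bounded error* if, for some $R<\infty$,
$$\mathbb P\big(\|X(\hat\beta-\beta^*)\|_2\le R\big)\ge 2/3$$
for all $\beta^*$ and all such noise laws. Let $\alpha^*(X)$ be the infimum of all $\alpha\in(0,1]$ for which a possibly randomized estimator with bounded error exists.

Thus $1-\alpha^*(X)$ is the best breakdown point of the design against oblivious outliers. Against adaptive outliers the corresponding quantity is classical, and depends only on the largest number of rows in a hyperplane (see [MM99]).

Early work on the oblivious model treated Gaussian designs [BJKK17, SBRJ19]. For fixed designs, d'Orsi, Novikov and Steurer [dNS21] showed that the Huber estimator succeeds when $V$ is $\Omega(d/\alpha^2)$-spread; see also [dLN+21]. Here $V$ is *$m$-spread* if each of its vectors keeps a constant fraction of its norm after any $m$ coordinates are deleted.

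Chen and d'Orsi [Cd22] constructed an $\Omega(d/\alpha)$-spread family and an $\Omega(\log d/\alpha^2)$-spread family on which bounded error is impossible. They left open which of the other $o(d/\alpha^2)$-spread designs allow recovery. Later work studies loss minimization without design assumptions [DKPT23]. It also gives evidence of a computational gap for Gaussian covariates with independent noise, where $\Theta(d/\alpha)$ samples suffice statistically if the inliers are noiseless [DGK+25]. Neither addresses the following question.

> *Given an arbitrary design, how many oblivious outliers can be tolerated, and which property of the design decides this?*

### 1.1 Results

**A characterization for all designs.** Our main result is that traps are the only obstruction.

**Theorem 1.3.** There is an absolute constant $C$ such that every $X\in\mathbb R^{n\times d}$ of rank $d\ge1$ with $n\ge2$ satisfies
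$$\tfrac1{20}\,\kappa(X)\ \le\ \alpha^*(X)\ \le\ C\,\kappa(X)\log^{10}n .$$

The two terms of the cost correspond to the two constructions of [Cd22]. The theorem says that these two mechanisms, combined row by row, capture every adversary on every design. Some logarithmic loss is necessary: the second family of [Cd22] has $\alpha^*\gtrsim\kappa\sqrt{\log d}$, by (A.1) below.

**Thresholds of specific designs.** For a matrix $Y$ with $m$ rows, define the *height* $\operatorname{ht}(Y)$ as the minimum of $\det(\Gamma)^{1/\operatorname{rank}\Gamma}$. The minimum is over nonzero lattices $\Gamma\subseteq\mathbb Z^m$ that lie in the column span of $DY$ for some invertible diagonal $D$.

**Theorem 1.4.** The following hold. In each case $\alpha^*=\tilde\Theta(\kappa)$.

1. If every $d$ rows of $X$ are linearly independent, then $\kappa=\Theta(d/n+1/\sqrt n)$.
2. If $X$ is a uniformly random sign matrix and $n\ge Cd\log n$, then $\kappa=\tilde\Theta(d/n+1/\sqrt n)$ with high probability.
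3. If $X$ measures the differences $\beta_u-\beta_{u'}$ along the edges of a multigraph with edge connectivity $\lambda\ge1$, with one parameter fixed to zero, then $\kappa=\Theta(1/\sqrt\lambda)$.
4. If $X$ repeats each of the $m$ rows of $Y$ exactly $k\ge Cm^5$ times, then $\kappa=\tilde\Theta\big(1/(\sqrt k\operatorname{ht}(Y))\big)$.
5. For infinitely many $d$ and every $k$ there is an integer design with $n=\Theta(kd)$ and $\kappa=\Theta(\sqrt{d/n})$, in which every nonzero $v\in V$ has $\Omega(n)$ nonzero entries.

By item 1, $\tilde\Theta(d/\alpha+1/\alpha^2)$ rows are necessary and sufficient for every design in general position, however badly spread. This covers polynomial regression on arbitrary distinct nodes. Items 1 and 2 match the lower bounds of [Cd22] up to logarithms. In contrast, the designs of item 5 need $\Omega(d/\alpha^2)$ rows, although $V$ contains no sparse vector.

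Both hard families of [Cd22] consist of a block padded with zero rows and normalized so that $X^\top X=n\,\mathrm{Id}$. For any design of this form, bounded error on the block gives squared parameter error $R^2/n$, which tends to zero as the padding grows. So Theorem 1.3, applied to the block, also decides consistency in this limit. In particular, item 1 yields consistent estimation for families with far less than $d/\alpha^2$ spreadness.

**Efficient estimation.** Together with known tools, the characterization shows that the gap between statistical and efficient estimation is at most about quadratic on every design.

**Theorem 1.5.** There is a polynomial-time estimator that has bounded error for every rational design $X$ and every $\alpha\ge C\sqrt{\kappa(X)\log n}$.

Theorem 1.3 decides whether the error can be bounded, but it does not give a rate. Its estimator and the radius $R$, which depends on $X$ and $\alpha$, come from a compactness argument. We also do not determine the largest value of $\kappa$ among $m$-spread designs.

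### 1.2 Organization

Section 2 outlines the proof and Section 3 collects the results we cite. Theorem 1.3 is proved in Section 4, Theorem 1.5 in Section 5, and Theorem 1.4 in Appendix A.

## 2 Techniques

### 2.1 Two ways to hide a coordinate

Suppose $v=X\beta^*$ is uniform on a finite set $\mathcal B$. The adversary can erase row $i$ with probability $1-\alpha$, which leaks about $\alpha\log|\mathcal B_i|$ nats. Alternatively, it can spread the noise over about $1/\alpha$ multiples of the step of a progression containing $\mathcal B_i$. This leaks about $\alpha^2\operatorname{len}(\mathcal B_i)^2$ nats. Taking the cheaper option in each row and applying Fano's inequality gives the lower bound. The use of lattice-valued noise followed by rescaling is due to [Cd22], and discrete Gaussian noise appears in [DGK+25].

### 2.2 From an arbitrary adversary to a trap

The main difficulty is the converse. A least favorable prior may correlate $\beta^*$ with all $n$ noise laws, and it has no evident structure.

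**A posterior that learns slowly.** A few rows already confine $\beta^*$ to $n^d$ small sets. The posterior entropy can then halve only $O(\log n)$ times. If estimation is impossible, there is therefore a posterior whose entropy is comparable to the sum of the information carried by the individual rows. This use of the chain rule resembles the pinning arguments of [Mon08, RT12].

**Uninformative noise is periodic.** If a row carries little information, the law of its response is nearly symmetric about most candidate values. Two reflections compose to a translation, so this law is nearly periodic. It also has an atom of mass about $\alpha$, so it has few approximate periods. At a suitable scale, Freiman's theorem places them in one arithmetic progression. This step is in the spirit of inverse Littlewood–Offord theory [NV11].

**Removing the exceptions.** Each coordinate now lies in a progression outside an exceptional event. The exceptional rows vary with the candidate, so we do not yet have a trap. We impose the progression constraints only on a random set of rows, which defines a lattice with many short vectors. The reverse Minkowski theorem supplies a sublattice of small determinant. We stop adding constraints at a moment when the densest sublattice changes slowly. Its points in a suitable convex body then form a trap.

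## 3 Background

### 3.1 Basic notation

We write $X_i$ for the rows of $X$ and $\kappa=\kappa(X)$. A set of rows is *spanning* if it spans $\mathbb R^d$. The support of a subspace $U$ is the set of coordinates on which $U$ does not vanish. Logarithms are natural, $H$ is entropy and $I$ is mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde\Theta$ hides powers of $\log n$.

An $a$-trap is an $a'$-trap for all $a'\le a$. The two-point set $\{0,v\}$ shows that
$$\kappa\ge\sqrt{\log 2/|\operatorname{supp}v|}\ge\sqrt{\log2/n}\qquad\text{for all }0\ne v\in V.\tag{3.1}$$

### 3.2 Fano's method

Suppose $v$ is uniform on $N\ge2$ points and can be guessed from $y$ with probability at least $2/3$. Data processing gives
$$I(v;y)\ge D_{\rm KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(1/N)\big)\ge0.08\log N.\tag{3.2}$$
We also use the inequalities $\|\sqrt p-\sqrt q\|_2^2\le D_{\rm KL}(p\|q)$ and $H(v)-\mathbb E\,Q(v)\le\log\sum_xe^{-Q(x)}$.

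### 3.3 Sets of small doubling

We need Freiman's theorem with a proper progression.

**Theorem 3.1 (Freiman; see [Bil99, TV08]).** Let $A\subset\mathbb R$ be finite with $0\in A$ and $|A+A|\le4|A|$. There are $q\le C$, reals $g_1,\dots,g_q>0$ and integers $L_1\ge\dots\ge L_q\ge1$ such that
$$A\subseteq\Big\{\sum_jk_jg_j:k_j\in\mathbb Z,\ |k_j|\le L_j\Big\},\qquad\prod_jL_j\le C|A|,$$
and the sums $\sum_jk_jg_j$ with $|k_j|\le2L_j$ are pairwise distinct.

### 3.4 Lattices

Determinants are taken within the real span, and the zero lattice has determinant $1$. We use three standard facts.

- **(L1)** Sublattices $\Gamma,\Lambda$ of a common lattice satisfy $\det(\Gamma\cap\Lambda)\det(\Gamma+\Lambda)\le\det\Gamma\det\Lambda$ [Gra84, RS24].
- **(L2)** For every shift $z$, we have $\sum_{x\in\Lambda+z}e^{-\|x\|^2}\le\sum_{x\in\Lambda}e^{-\|x\|^2}$ [Ban93].
- **(L3)** If $\Lambda$ has rank $q$ and every nonzero dual vector has norm at least $1/b$, then the covering radius of $\Lambda$ is at most $qb$ [Ban93].

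**Theorem 3.2 (Reverse Minkowski theorem [RS24]).** Let $\Lambda$ have rank $r\ge1$ and put $t=10(\log r+2)$. If every sublattice of $\Lambda$ has determinant at least $1$, then $\sum_{x\in\Lambda\setminus0}e^{-\pi t^2\|x\|^2}\le1/2$.

Raising each term to the $k$-th power and rescaling, we obtain for every integer $k\ge1$:
$$\sum_{x\in\Lambda\setminus0}e^{-\|x\|^2}>2^{-k}\ \Longrightarrow\ \text{some nonzero }\Gamma\subseteq\Lambda\text{ has }\det(\Gamma)^{1/\operatorname{rank}\Gamma}\le C\sqrt k\log(2r).\tag{3.3}$$

The next lemma is a routine volume argument.

**Lemma 3.3.** Let $\Lambda$ have rank $r\ge1$ and determinant at most $b^r$. Let $\phi_1,\dots,\phi_n$ be linear functionals on its span. Some translate of $\Lambda$ within its span has at least $e^r$ points in
$$K=\big\{x:\ \|x\|\le6b\sqrt r,\quad|\phi_i(x)|\le3b\|\phi_i\|\sqrt{2\log(8n)}\ \text{ for all }i\big\}.$$

*Proof.* A centered Gaussian vector with covariance $9b^2\,\mathrm{Id}$ lies in $K$ with probability at least $1/2$. Its density is at most $(3b\sqrt{2\pi})^{-r}$. Hence $\operatorname{vol}K\ge\frac12(3b\sqrt{2\pi})^r\ge e^r\det\Lambda$. Now average over translates. ∎

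## 4 Information-theoretic bounds for oblivious regression

We prove the following more precise form of Theorem 1.3.

**Theorem 4.1.** There is an absolute constant $C_0$ such that the following hold.

1. If $\alpha<\kappa/20$, then for every $R$ there are a prior on $\beta^*$ and independent symmetric noise with $\mathbb P(\eta_i=0)\ge\alpha$ under which every estimator has $\mathbb P(\|X(\hat\beta-\beta^*)\|_2\le R)<2/3$.
2. If $C_0\kappa\log^{10}n\le\alpha\le1$, then there are $R<\infty$ and an estimator with $\mathbb P(\|X(\hat\beta-\beta^*)\|_2\le R)\ge1-1/n$ for all $\beta^*$ and all independent $\alpha$-admissible noise.

Part 1 is proved in Section 4.1. For part 2 we argue by contradiction, and assume:

> **(A)** $C_0\kappa\log^{10}n\le\alpha\le1$, but the conclusion of part 2 fails.

By (3.1), if $C_0$ is large then (A) forces $\alpha\ge1/n$ and forces $n$ to be large. We use both facts freely. The constants $c,C$ never depend on $C_0$.

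The first lemma says that a design without traps tolerates erasures. It does not use (A).

**Lemma 4.2.** Every subspace $U\subseteq V$ satisfies $|\operatorname{supp}U|\ge\dim U/(2\kappa)$. If rows are selected independently, each with probability at least $1-e^{-t}$, they fail to be spanning with probability at most $d\,e^{-t/(2\kappa)}$.

Let $\theta$ be a real random variable with finitely many values. Call $z$ an *$\alpha$-observation* of $\theta$ if it takes countably many values in $\mathbb R\cup\{*\}$ and its conditional laws $P_t=\operatorname{Law}(z\mid\theta=t)$ satisfy
$$P_t(t)\ge\alpha,\qquad P_t(t+x)=P_t(t-x)\quad\text{for all }x\in\mathbb R.$$

**Lemma 4.3.** Under (A), there are a random vector $v\in V$ with at most $n^d$ values and $\alpha$-observations $z_i$ of its coordinates such that
$$H(v)\ge\frac1{4n},\qquad\sum_iI(v_i;z_i)\le C\log n\cdot H(v).$$

The next lemma describes uninformative observations.

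**Lemma 4.4.** Let $z$ be an $\alpha$-observation of $\theta$ and put $I=I(\theta;z)$. There are $t_0\in\mathbb R$, $w\ge0$, $\ell\in[1,C/\alpha]$ and a set $F\subseteq t_0+w\mathbb Z$ with the following property. Let $\gamma=\mathbb P(\theta\notin F)$. Let $k=(\theta-t_0)/w$ if $\theta\in F$ and $w>0$, and $k=0$ otherwise. Then
$$\frac{\mathbb Ek^2}{\ell}+\ell\gamma\le C\frac I\alpha\log^2\frac e\alpha,\qquad\gamma\,H(\theta\mid\theta\notin F)\le C\frac I\alpha\log^3\frac e\alpha.$$

A *filter* is a list of pairs $(w_i,\ell_i)_{i\le n}$ with $w_i\ge0$ and $1\le\ell_i\le C/\alpha$. Given a filter and a vector $N$ of nonnegative integers, define
$$\mathcal L(N)=\{x\in V:\ x_i\in w_i\mathbb Z\text{ whenever }N_i\ge1\},\qquad\|x\|_N^2=\sum_{i:\,w_i>0}N_i\Big(\frac{x_i}{w_i\ell_i}\Big)^2 .$$
Call $N$ *spanning* if the rows with $N_i\ge1$ are spanning. In that case $\|\cdot\|_N$ is a Euclidean norm on the real span of $\mathcal L(N)$, and $\mathcal L(N)$ is a lattice there. Let $N(t)$ have independent Poisson coordinates with means $t\ell_i$.

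**Lemma 4.5.** Under (A), there are a filter and a time $T=c\alpha/\log^4n$ with the following property. With probability at least $n^{-3}$, the vector $N(T)$ is spanning and $\mathcal L(N(T))$ has a nonzero sublattice $\Gamma$ with $\det(\Gamma)^{1/\operatorname{rank}\Gamma}\le C\log^{3/2}n$.

**Lemma 4.6.** Under (A), there is a $(c\alpha/\log^{10}n)$-trap.

*Proof of Theorem 4.1, part 2.* Lemma 4.6 gives $\kappa\ge c\alpha/\log^{10}n\ge cC_0\kappa$. This is a contradiction once $C_0>1/c$. ∎

### 4.1 Proof of Theorem 4.1, part 1

Let $\mathcal B$ be an $a$-trap with $a=20\alpha$, and let $v=X\beta^*$ be uniform on $\mathcal B$. We choose the noise in row $i$ according to which term attains $\operatorname{cost}_a(\mathcal B_i)$.

If it is the first term, let $\eta_i$ be $0$ with probability $\alpha$ and $\mathcal N(0,\sigma^2)$ otherwise. Revealing which case occurred only adds information. So $I(v_i;y_i)\le\alpha\log|\mathcal B_i|+o(1)$ as $\sigma\to\infty$.

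If it is the second term, let $w>0$ be the step of a shortest progression containing $\mathcal B_i$. Let $\mathbb P(\eta_i=wk)\propto e^{-8\alpha^2k^2}$ for $k\in\mathbb Z$. The normalizing sum is at most $1+\sqrt{\pi/8}/\alpha\le1/\alpha$, so $\mathbb P(\eta_i=0)\ge\alpha$. A shift by $j$ steps has divergence $8\alpha^2j^2$. Hence $I(v_i;y_i)\le8\alpha^2\operatorname{len}(\mathcal B_i)^2$.

In both cases $I(v_i;y_i)\le\operatorname{cost}_a(\mathcal B_i)/20+o(1)$. The $y_i$ are independent given $v$, so $I(v;y)\le0.06\log|\mathcal B|$ for large $\sigma$. By (3.2), $v$ cannot be guessed with probability $2/3$. Finally, scale $\mathcal B$ and the noise until the points of $\mathcal B$ are more than $2R$ apart. ∎

### 4.2 Proof of Lemma 4.2

Let $u_1,\dots,u_r$ be a basis of $U\neq0$. Consider integer polynomials of degree at most $k$ with coefficients bounded by $r^k$. Let $A_k$ be the set of their values at the entries of $u_1,\dots,u_r$. Then $|A_k|\ge3$, and $\log|A_k|$ grows at most polynomially in $k$. So some $k$ satisfies $\log|A_{k+1}|\le2\log|A_k|$.

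Put $\mathcal B=\{\sum_jc_ju_j:c_j\in A_k\}$. Then $\log|\mathcal B|=r\log|A_k|$ and $\mathcal B_i\subseteq A_{k+1}$, while $\mathcal B_i=\{0\}$ outside $\operatorname{supp}U$. Thus $\mathcal B$ is an $a$-trap for $a=r/(2|\operatorname{supp}U|)$. This proves the first claim.

Now let the rows arrive at independent exponential times of rate $1$. Let $U_t\subseteq V$ consist of the vectors that vanish on the rows present at time $t$. Its dimension drops by one at rate $|\operatorname{supp}U_t|\ge\dim U_t/(2\kappa)$. Hence $\mathbb E\dim U_t\le de^{-t/(2\kappa)}$, which gives the second claim. ∎

### 4.3 Proof of Lemma 4.3

Choose $r_0\ge1$ to bound the $\ell_\infty$-diameter of every set $\{\beta:|\langle X_i,\beta\rangle-y_i|\le2\text{ for }i\in S\}$, where $S$ is a basis of rows and $y$ is arbitrary. Let $J=\lceil10\log n\rceil$ and $b=1+\max_i\|X_i\|_1$. Fix an integer $m\ge2$, which will tend to infinity, and set $s_k=r_0m^k$. In this proof we round each $y_i$ down to an integer.

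**A least favorable prior.** An *instance* consists of a parameter $\beta$ and $n$ admissible noise laws. A *rule* maps each $y\in\mathbb Z^n$ to a sub-probability measure on $\mathbb Z^d$. It *succeeds* if its output is within $\ell_\infty$-distance $s_J$ of $\beta$.

Rules form a compact convex set under pointwise convergence. The success probability on a fixed instance is continuous and affine in the rule. By (A), no rule succeeds with probability at least $1-1/n$ on all instances. By compactness this already holds for a finite set of instances. The minimax theorem then gives a finitely supported prior under which every rule succeeds with probability less than $1-1/n$. Draw the instance from this prior.

**Finding a slow step.** Assign each row independently and uniformly to one of $J$ parts $S_1,\dots,S_J$. Let $G_j$ be blank if the rows $i\in S_j$ with $|y_i-\langle X_i,\beta\rangle|\le2$ are spanning, and let $G_j=\beta$ otherwise. Put $Z_j=(S_j,y_{S_j},G_j)$. Given $Z_j$, the parameter lies in a union of at most $n^d$ sets of diameter at most $r_0$. By Lemma 4.2, all $G_j$ are blank except with probability at most $Jde^{-\alpha/(2J\kappa)}\le1/(2n)$.

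Let $u$ be uniform in $[0,s_J)^d$ and independent of everything else. Let $B_k$ be the cell of the grid $u+s_k\mathbb Z^d$ that contains $\beta$, and set
$$h_k=H(B_k\mid u,Z_1,\dots,Z_k).$$
The grids are nested, so $h_k$ is nonincreasing. A set of diameter $r_0$ meets at most $2^d$ cells, so $h_1\le d\log(2n)$.

The most likely value of $B_J$ given $u,Z_1,\dots,Z_J$ is correct with probability at least $1-h_J$. A rule can imitate this guess by sampling $u$ and the parts itself and treating every $G_j$ as blank. Therefore $h_J\ge1/(2n)$. Since $2^{J-1}>2nd\log(2n)$, some $k<J$ satisfies $h_{k+1}\ge h_k/2$. Fix this $k$.

For a finitely supported law $\mu$ of $\beta$, let $\mathcal I_i(\mu)$ be the infimum of $I(\beta;z)$ over kernels of the following kind. Given $\beta$, the output $z$ can be coupled to lie within $bs_k$ of $\langle X_i,\beta\rangle$ plus an $\alpha$-admissible variable. As an infimum of concave functions, $\mathcal I_i$ is concave.

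Let $\mu$ be the posterior of $\beta$ given $Z_1,\dots,Z_{k+1}$. Let $W_i$ consist of $Z_1,\dots,Z_k$, the indices in $S_{k+1}$ smaller than $i$, and their responses. We claim that
$$\mathbb E\,\mathcal I_i(\mu)\le\mathbb E\big[\mathcal I_i(\operatorname{Law}(\beta\mid W_i))\,\big|\,i\in S_{k+1}\big]\le I(B_k;y_i\mid u,W_i,\ i\in S_{k+1}).\tag{4.1}$$

For the first inequality, condition on $i\in S_j$. If $j\ge k+1$, use concavity and note that the joint law of $(\beta,W_i)$ is the same for all such $j$. If $j\le k$, exchange the parts $j$ and $k+1$, which leaves $\mu$ unchanged.

For the second inequality, fix $u$ and $W_i$. Consider the kernel that, given $\beta$, draws a fresh sample from the law of $y_i$ conditioned on the cell $B_k$. Given the instance, $\eta_i$ is independent of $(u,W_i)$. So its law given $(u,W_i,B_k)$ is a mixture of admissible laws, and is admissible. The kernel is therefore of the allowed kind, and its mutual information is that between $B_k$ and $y_i$.

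Each row lies in $S_{k+1}$ with probability $1/J$. Summing (4.1) and applying the chain rule gives
$$\mathbb E\sum_i\mathcal I_i(\mu)\le Jh_k\le2Jh_{k+1}.$$
Let $\bar H(\mu)$ be the entropy of $B_{k+1}$ under $\mu$, averaged over $u$. Then $\mathbb E\bar H(\mu)=h_{k+1}\ge1/(2n)$. Hence some realization of $\mu$ satisfies
$$\bar H(\mu)-\frac1{4J}\sum_i\mathcal I_i(\mu)\ge\frac1{4n}.$$
For this $\mu$ we have $\bar H(\mu)\ge1/(4n)$, and we can choose allowed kernels with $\sum_iI(\beta;z_i)\le4J\bar H(\mu)$.

**Passing to the limit.** Divide $\beta$ and the $z_i$ by $s_k$. Now $\bar H(\mu)$ refers to a randomly shifted grid of side $m$, and $\mu$ is carried by $n^d$ disjoint sets of diameter at most $1$. Let $\xi\in[n^d]$ index the set containing $\beta$, and pick a point $\beta_{m,\xi}$ in each set (arbitrarily if the set is empty). Given $\xi$, the output $z_i$ is within $2b$ of $\langle X_i,\beta_{m,\xi}\rangle$ plus an admissible variable.

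Take all limits in $m$ along a fixed nonprincipal ultrafilter. Give $\xi$ its limiting law, discarding values of probability zero. Let $\mathbb G$ be the real vector space of real sequences modulo those bounded along the ultrafilter. The sequence $(\beta_{m,\xi})_m$ defines a point $\beta_\xi\in\mathbb G^d$. For $g\in\mathbb G$ represented by $(g_m)$, put
$$P_{i,\xi}(g)=\lim_{D\to\infty}\lim_m\ \mathbb P\big(|z_i-g_m|\le D\mid\xi\big).$$
For finitely many distinct $g$, the intervals $[g_m-D,g_m+D]$ are disjoint along the ultrafilter. So $P_{i,\xi}$ has total mass at most $1$. Assign the remaining mass to $*$, and let $z_i^\infty$ have law $P_{i,\xi}$ given $\xi$. Three properties hold.

- $P_{i,\xi}$ is symmetric about $\langle X_i,\beta_\xi\rangle$ and has mass at least $\alpha$ there. Bounded perturbations disappear as $D\to\infty$.
- $I(\xi;z_i^\infty)\le\lim_mI(\beta;z_i)$. To see this, record only which of finitely many intervals contains $z_i$. Apply data processing and pass to the limit on this finite alphabet. Then exhaust the countably many atoms.
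- $H(\beta_\xi)\ge\lim_m\bar H(\mu)$. Sets with the same limit point stay within bounded distance of each other, so the grid cuts their union with probability $O(1/m)$. The entropy of the cell is always at most $d\log(2n)$.

Finally, choose a linear map $\varphi:\mathbb G\to\mathbb R$ that is injective on the finitely many coordinates of the points $\beta_\xi$, and set $\varphi(*)=*$. Then $v=X\varphi(\beta_\xi)$ has entropy $H(\beta_\xi)\ge1/(4n)$. Each $\varphi(z_i^\infty)$ is an $\alpha$-observation of $v_i$. By data processing, their mutual informations sum to at most $4JH(v)$. ∎

### 4.4 Proof of Lemma 4.4

Let $p$ be the law of $z$. We first show that the second bound follows from the first.

All terms of $D_{\rm KL}(P_t\|p)=\sum_x\big(P_t(x)\log\frac{P_t(x)}{p(x)}-P_t(x)+p(x)\big)$ are nonnegative. Keeping only $x=t$ gives $D_{\rm KL}(P_t\|p)\ge\alpha\log\frac{\alpha}{e\,p(t)}$. So for any set $F$,
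$$\gamma H(\theta\mid\theta\notin F)\le\mathbb E\Big[\mathbf 1_{\theta\notin F}\log\frac1{p(\theta)}\Big]\le\frac I\alpha+\gamma\log\frac e\alpha .$$
It remains to prove the first bound. If $I\ge\alpha/4$, take $F=\emptyset$, $w=0$ and $\ell=1$. From now on assume $I<\alpha/4$.

**Approximate periods.** Let $f=\sqrt p$ on $\mathbb R$, with norms taken for counting measure. Put $e(t)=\|\sqrt{P_t}-f\|_2$, so that $\mathbb E\,e(\theta)^2\le I$. Choose $t_0$ with $e(t_0)^2\le I$. Then $f(t_0)\ge\sqrt\alpha/2$.

Reflection about $t$ moves $f$ by at most $2e(t)$. Composing the reflections about $\theta$ and $t_0$ gives translation by $x_\theta=2(\theta-t_0)$. Hence
$$\mathbb E\|f(\cdot+x_\theta)-f\|_2^2\le16I.$$

Let $m=\lceil\log_2(16/\alpha)\rceil$. For $0\le j\le m$ put $\lambda_j=\frac{\sqrt\alpha}4(1+j/m)$ and $\nu_j=|\{f\ge\lambda_j\}|$. Since $\nu_0\le16/\alpha$ and $\nu_m\ge1$, some $j$ satisfies $\nu:=\nu_j\le2\nu_{j+1}$. Define
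$$g=\min\Big\{1,\frac{(f-\lambda_j)_+}{\lambda_{j+1}-\lambda_j}\Big\},\qquad\delta(x)=\frac{\|g(\cdot+x)-g\|_2}{\|g\|_2}.$$
Then $\|g\|_1\le\nu$ and $\|g\|_2^2\ge\nu/2$. The function $\delta$ is even and subadditive, and
$$\mathbb E\,\delta(x_\theta)^2\le\frac{512\,m^2I}{\alpha\nu}.\tag{4.2}$$
If $\delta(x)\le1$, then $\langle g,g(\cdot+x)\rangle\ge\nu/4$. These inner products sum over all $x$ to $\|g\|_1^2$. So the sets $A_\rho=\{x:\delta(x)\le\rho\}$ satisfy $|A_1|\le4\nu$.

**One progression.** Choose $\rho\in\{1,\frac12,\frac14,\dots\}$ to minimize $|A_\rho|/\rho^2$, and let $A=A_{\rho/2}$. Then
$$|A+A|\le|A_\rho|\le4|A|,\qquad|A|\le4\nu\rho^2.$$
Apply Theorem 3.1 to $A$, and write $k_j(x)$ for the coordinates of $x\in A$. If $q<2$, set the missing $L_1,L_2$ equal to $1$, and set $g_1=0$ if $q=0$.

If $x,2x,\dots,tx\in A$, then distinctness of the sums and induction give $k_j(tx)=t\,k_j(x)$. For $0\neq x\in A$ we may take $t=\lfloor\rho/(2\delta(x))\rfloor$. Therefore
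$$|k_j(x)|\le4L_j\delta(x)/\rho\qquad\text{for all }x\in A.$$
Set $\varepsilon=\rho/(8L_2)$ and $\ell=L_1/L_2$. If $\delta(x)\le\varepsilon$, then $k_j(x)=0$ for all $j\ge2$. Thus $x=kg_1$ for an integer $k$ with $|k|\le\ell\delta(x)/\varepsilon$. Moreover,
$$\ell\le\ell/\varepsilon^2=64L_1L_2/\rho^2\le C\nu\le C/\alpha.$$

Take $w=g_1/2$ and $F=\{t:\delta(2(t-t_0))\le\varepsilon\}$. Both $\mathbb Ek^2/\ell$ and $\ell\gamma$ are at most $(\ell/\varepsilon^2)\,\mathbb E\delta(x_\theta)^2$. By (4.2), this is at most $Cm^2I/\alpha$. ∎

### 4.5 Proof of Lemma 4.5

Take $v$ from Lemma 4.3. Apply Lemma 4.4 to each coordinate to obtain $t_i,w_i,\ell_i,F_i,\gamma_i,k_i$. Let $E=\{i:v_i\notin F_i\}$ be the set of exceptional rows.

Independently of $v$, draw independent counts $N_i\sim\mathrm{Poi}(T\ell_i)$ and $N_i'\sim\mathrm{Poi}(T)$. Let $O$ record:

- whether $i\in E$, for each $i$ with $N_i+N_i'\ge1$;
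- the value $v_i$, for each $i\in E$ with $N_i'\ge1$.

Put $Q=\sum_iN_ik_i^2/\ell_i^2$. The binary entropy function satisfies $h_{\rm b}(\gamma)\le C\gamma\log n+n^{-3}$. Lemmas 4.3 and 4.4 therefore give
$$H(O\mid N,N')+\mathbb EQ\le T\sum_i\Big(2\ell_ih_{\rm b}(\gamma_i)+\gamma_iH(v_i\mid i\in E)+\frac{\mathbb Ek_i^2}{\ell_i}\Big)\le C\frac T\alpha\log^4n\cdot H(v).$$
For $T=c\alpha/\log^4n$ the right side is at most $H(v)/2$. Hence
$$H(v\mid O,N,N')-\mathbb EQ\ge H(v)/2\ge1/(8n).\tag{4.3}$$

Form a filter and a count vector by replacing $(w_i,\ell_i,N_i)$ with $(0,1,N_i')$ for every $i\in E$. Let $\mathcal L$ and $\|\cdot\|$ be the resulting group and norm. They are determined by $(O,N,N')$, and so is whether the counts are spanning. Let $\Theta=\sum_{x\in\mathcal L}e^{-\|x\|^2}$ if the counts are spanning, and $\Theta=\infty$ otherwise.

Given $(O,N,N')$, all possible values of $v$ lie in one coset of $\mathcal L$. On these values
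$$Q=\sum_{i\notin E,\ w_i>0}N_i\Big(\frac{v_i-t_i}{w_i\ell_i}\Big)^2,$$
which is the squared Euclidean norm on a shifted isometric copy of $\mathcal L$. By (L2), the sum of $e^{-Q}$ over the coset is at most $\Theta$. Since $v$ also takes at most $n^d$ values, (4.3) implies
$$\mathbb E\min\{\log\Theta,\ d\log n\}\ge1/(8n).$$
So $\log\Theta\ge1/(16n)$ with probability at least $1/(16nd\log n)\ge2n^{-3}$.

The set $E$ is independent of the counts. We can therefore fix a value of $E$ for which this probability bound still holds. This fixes a filter, and the modified counts are distributed as $N(T)$ for that filter. By Lemma 4.2 they fail to be spanning with probability at most $de^{-T/(2\kappa)}\le n^{-3}$. On the remaining event, apply (3.3) with $k=\lceil\log_2(32n)\rceil$. ∎

### 4.6 Proof of Lemma 4.6

Take the filter and the time $T$ from Lemma 4.5. For spanning $N$ and a sublattice $\Gamma\subseteq\mathcal L(N)$, define
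$$\deg_s\Gamma=s\operatorname{rank}\Gamma-\log\det\Gamma,\qquad\Phi_s(N)=\max_{\Gamma\subseteq\mathcal L(N)}\deg_s\Gamma\ge0,$$
with determinants taken in $\|\cdot\|_N$. This is the potential behind the canonical filtration of a lattice [Gra84]. By Lemma 4.5 there is $s_0\ge 0$ with $e^{s_0}\le C\log^{3/2}n$ such that $\Phi_{s_0}(N(T))\ge1$ with probability at least $n^{-3}$.

We only use $s\in[s_0,s_0+1]$. The coordinates $x_i/w_i$ with $N_i\ge1$ and $w_i>0$ embed $\mathcal L(N)$ in an integer lattice. Also $\ell_i\le Cn$. Hence
$$\deg_s\Gamma\le C\log n\cdot\operatorname{rank}\Gamma\le n^2.\tag{4.4}$$
Set $\Phi_s(N)=n^2$ when $N$ is not spanning. Then $\Phi_s(N)$ is nonincreasing in $N$ and nondecreasing in $s$.

**A lattice that changes slowly.** Let $\phi(t,s)=\mathbb E\Phi_s(N(t))$ and $M=\lceil10\log n\rceil$. Move from $(T/2,s_0+1)$ to $(T,s_0)$ in $M$ equal steps. Along the way $\phi$ decreases from at most $n^2$ to at least $n^{-3}$. So some step, from $(t',s')$ to $(t'+\frac T{2M},s)$ with $s'=s+\frac1M$, loses at most a factor $2$. By the mean value theorem, some $t$ in this time interval satisfies
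$$-\partial_t\phi(t,s')\le\frac{2M}T\phi(t',s')\le\frac{4M}T\phi(t,s).$$

Write $\Delta_i=\Phi_{s'}(N)-\Phi_{s'}(N+e_i)\ge0$. The left side equals $\mathbb E\sum_i\ell_i\Delta_i$, evaluated at $N=N(t)$. By Lemma 4.2, non-spanning counts contribute at most $n^2de^{-T/(4\kappa)}\le\phi(t,s)/2$ to $\phi(t,s)$. So there is a spanning $N$ with $\Phi_s(N)>0$ and $\sum_i\ell_i\Delta_i\le\frac{8M}T\Phi_s(N)$.

Fix this $N$. Let $\Lambda\subseteq\mathcal L(N)$ maximize $\deg_s$, and let $r\ge1$ be its rank. By (4.4),
$$\sum_i\ell_i\Delta_i\le Cr\log^2n/T.\tag{4.5}$$
By maximality, every sublattice $\Lambda'\subseteq\Lambda$ satisfies
$$\deg_{s'}\Lambda-\deg_{s'}\Lambda'\ge(r-\operatorname{rank}\Lambda')/M.\tag{4.6}$$
If $\Lambda'\ne\Lambda$, the left side is at least $1/M$. Indeed, a proper sublattice of full rank has index at least $2$.

**The effect of one row.** Let $\tau_i(\Gamma)$ be the squared norm of the functional $x\mapsto x_i/(w_i\ell_i)$ on the span of $\Gamma$, with $\tau_i=0$ if $w_i=0$. It is monotone in $\Gamma$. Increasing $N_i$ by one multiplies $\det\Gamma$ by $\sqrt{1+\tau_i(\Gamma)}$.

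Let $\Gamma$ attain $\Phi_{s'}(N+e_i)$ and put $\Lambda_i=\Gamma\cap\Lambda$. Every $x\in\Lambda_i$ has $x_i\in w_i\mathbb Z$. With all degrees taken in $\|\cdot\|_N$, (L1) gives
$$\deg_{s'}\Gamma+\deg_{s'}\Lambda\le\deg_{s'}(\Gamma+\Lambda)+\deg_{s'}\Lambda_i\le\Phi_{s'}(N)+\deg_{s'}\Lambda_i.$$
Therefore
$$\deg_{s'}\Lambda-\deg_{s'}\Lambda_i+\tfrac12\log\big(1+\tau_i(\Lambda_i)\big)\le\Delta_i.\tag{4.7}$$

**The trap.** We have $\det\Lambda\le e^{sr}$. Apply Lemma 3.3 with $b=e^s$ and the functionals $x\mapsto x_i$. This gives a set $\mathcal B\subset V$, contained in $K$ and in a translate of $\Lambda$, with $\log|\mathcal B|\ge r$. We bound the cost of each row in two cases.

*Case 1: $\Delta_i<1/M$.* Then (4.7) forces $\Lambda_i=\Lambda$ and $\tau_i(\Lambda)\le4\Delta_i$. So $\mathcal B_i$ lies in a progression of step $w_i$, and is a single point if $w_i=0$. The definition of $K$ gives
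$$\operatorname{len}(\mathcal B_i)^2\le Ce^{2s}\ell_i^2\,\tau_i(\Lambda)\log n\le C\ell_i^2\Delta_i\log^4n.$$

*Case 2: $\Delta_i\ge1/M$.* Let $\Lambda_i^0=\{x\in\Lambda_i:x_i=0\}$. Suppose $\Lambda_i^0\ne\Lambda_i$. Then $x\mapsto x_i/w_i$ is a nonzero dual vector of $\Lambda_i$, of norm $\ell_i\sqrt{\tau_i(\Lambda_i)}$. Its kernel $\Lambda_i^0$ has corank one and determinant at most $\ell_i\sqrt{\tau_i(\Lambda_i)}\det\Lambda_i$. Whether or not $\Lambda_i^0=\Lambda_i$, (4.7) now yields
$$\deg_{s'}\Lambda-\deg_{s'}\Lambda_i^0\le\Delta_i+s'+\log\ell_i\le C\Delta_i\log^2n=:D.$$

Let $\bar\Lambda$ be the projection of $\Lambda$ orthogonally to $\Lambda_i^0$, and let $q$ be its rank. Replacing $\Lambda_i^0$ by $\Lambda\cap\operatorname{span}\Lambda_i^0$ can only increase its degree. Hence $\deg_s\bar\Lambda\le\deg_{s'}\bar\Lambda\le D$. By (4.6), $q\le MD$.

By maximality of $\Lambda$, each of its rank-one quotients has determinant at most $e^s$. So every nonzero dual vector of $\bar\Lambda$ has norm at least $e^{-s}$. By (L3), the covering radius of $\bar\Lambda$ is at most $qe^s$.

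For $x\in\mathcal B$, the coordinate $x_i$ is determined by the projection of $x$. This projection lies in a translate of $\bar\Lambda$ and has norm at most $6\sqrt r\,e^s$. Comparing the volume of the Voronoi cells with that of an enclosing cube, we get
$$|\mathcal B_i|\le\frac{\big((12\sqrt r+2q)e^s\big)^q}{\det\bar\Lambda}\le(14n)^qe^D.$$
Thus $\log|\mathcal B_i|\le C\Delta_i\log^4n$.

**Putting things together.** Let $a\le T$, so that $a\ell_i\le C$. In both cases $\operatorname{cost}_a(\mathcal B_i)\le Ca\ell_i\Delta_i\log^4n$. By (4.5),
$$\sum_i\operatorname{cost}_a(\mathcal B_i)\le C\frac aT\,r\log^6n.$$
This is at most $r\le\log|\mathcal B|$ when $a=cT/\log^6n$. Since $T=c\alpha/\log^4n$, the lemma follows. ∎

## 5 Computational aspects

We prove Theorem 1.5. The algorithm rescales the rows and minimizes absolute deviations, as in [DPT21]. The analysis is the Lewis-weight argument of [Tal90, CP15]. The only new ingredient is the comparison with $\kappa$.

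Edmonds' theorem [Edm65] says that the rows contain $t$ disjoint bases if and only if $n-|S|\ge t(d-\operatorname{rank}S)$ for every set $S$ of rows. The largest such $t$ can be computed in polynomial time. By Lemma 4.2, $t\ge\lfloor1/(2\kappa)\rfloor$.

**Weights.** Discard zero rows and start from $\Omega=\operatorname{diag}(\omega)=\mathrm{Id}$. Let $\Pi$ be the orthogonal projector onto $\Omega^{1/2}V$. While some $i$ has $\Pi_{ii}>4/t$, halve $\omega_i$.

Each step multiplies $\det(X^\top\Omega X)$ by $1-\Pi_{ii}/2\le e^{-2/t}$. After $L$ steps, one of the $t$ disjoint bases $B$ has been affected at most $L/t$ times. By the Cauchy–Binet formula,
$$2^{-L/t}\det(X_B)^2\le\det(X^\top\Omega X)\le e^{-2L/t}\det(X^\top X).$$
So the loop ends after polynomially many steps. Choose rationals $u_i$ with $\sqrt{\omega_i\Pi_{ii}}\le u_i\le2\sqrt{\omega_i\Pi_{ii}}$, and put $\|v\|_u=\sum_iu_i|v_i|$. The estimator minimizes $\|y-X\hat\beta\|_u$, which is a linear program.

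**Analysis.** Let $\epsilon_j$ be independent random signs. For $v\in V$ we have $\Pi\Omega^{1/2}v=\Omega^{1/2}v$, so
$$\sum_j\epsilon_ju_jv_j\le\|v\|_u\cdot\max_i\Big|\sum_j\frac{\Pi_{ij}u_j}{\sqrt{\Pi_{ii}\omega_j}}\,\epsilon_j\Big|.$$
In each inner sum the squared coefficients add up to at most $16/t$. Hence the maximum has expectation at most $C\sqrt{\log n/t}$.

Let $\psi_i(x)=|x|$ if $|\eta_i|\le1$, and $\psi_i(x)=-x\operatorname{sign}\eta_i$ otherwise. These functions are $1$-Lipschitz and positively homogeneous. They satisfy $\mathbb E\psi_i(x)\ge\alpha|x|$ and $|\eta_i-x|-|\eta_i|\ge\psi_i(x)-2$. Symmetrization and contraction [LT91] give
$$\mathbb E\sup_{v\in V,\ \|v\|_u\le1}\sum_iu_i\big(\mathbb E\psi_i(v_i)-\psi_i(v_i)\big)\le C\sqrt{\log n/t}\le\alpha/20.$$
By Markov's inequality, with probability at least $0.9$ we have $\sum_iu_i\psi_i(v_i)\ge\frac\alpha2\|v\|_u$ for all $v\in V$. On this event, optimality of $\hat\beta$ gives $\|X(\hat\beta-\beta^*)\|_u\le\frac4\alpha\sum_iu_i$. ∎

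## A Thresholds of specific designs

We prove Theorem 1.4. We always have $\operatorname{cost}_a(A)\ge a^2\log|A|$. Also, $\sum_{i\in S}\log|\mathcal B_i|\ge\log|\mathcal B|$ for every basis $S$ of rows. Consequently,
$$\text{if the rows contain }t\text{ disjoint bases, then }\kappa\le1/\sqrt t.\tag{A.1}$$

**Items 1 and 2.** The lower bounds follow from (3.1) and from Lemma 4.2 with $U=V$. For the upper bounds we may assume $n\ge2d$.

In item 2 we work on the following event: for every $\beta$ with $j\ge1$ nonzero entries, $X\beta$ has at most
$$\min\{0.6n,\ 2n/\sqrt j+C_1d\log n\}\tag{A.2}$$
zero entries, where $C_1$ is an absolute constant. This event has high probability. A random sign vector is orthogonal to $\beta$ with probability $p\le\min\{1/2,1/\sqrt j\}$ [Erd45]. Hyperplanes through the origin have VC dimension at most $d$. So, with high probability, all empirical frequencies are simultaneously at most $p+C\sqrt{pd\log n/n}+Cd\log n/n$ [BBL05].

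Let $\mathcal B$ be an $a$-trap. Let $S$ consist of the $\lceil0.7n\rceil$ rows with the smallest $|\mathcal B_i|$, and let $b$ be the largest of these sizes. In both items $S$ is spanning, so $|\mathcal B|\le b^d$ and $b\ge2$. At least $0.3n$ rows have $|\mathcal B_i|\ge b$, whence
$$0.3n\min\{a\log b,\ a^2b^2/4\}\le\log|\mathcal B|.$$
If the first term attains the minimum, then $a\le Cd/n$ and we are done. Otherwise
$$a^2\le\frac{C\log|\mathcal B|}{nb^2}\le\frac{Cd}{nb}.\tag{A.3}$$
Counting collisions on $S$ shows that among any $2b$ distinct elements of $\mathcal B$, some two agree on at least $n/(3b)$ rows.

Consider item 1. If $b\ge n/(3d)$, then (A.3) gives $a\le Cd/n$. Otherwise, no two distinct elements can agree on $n/(3b)>d$ rows. So $|\mathcal B|<2b$, and (A.3) gives $a^2\le C/n$.

Consider item 2. If $b\ge n/(6C_1d\log n)$, then (A.3) gives $a\le Cd\sqrt{\log n}/n$. Otherwise, (A.2) shows that among any $2b$ elements, some two have parameter vectors differing in at most $j=144b^2$ positions. Hence there are fewer than $2b$ centers such that every element differs from one of them in at most $j$ positions. Given the center and the positions, the element is determined by at most $j$ rows of $S$. So $|\mathcal B|\le2b(db)^j$, and (A.3) gives $a^2\le C\log n/n$.

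**Item 3.** A minimum cut gives a vector of $V$ with $\lambda$ nonzero entries, so (3.1) gives the lower bound. The graph has $\max\{1,\lfloor\lambda/2\rfloor\}$ edge-disjoint spanning trees by the Tutte–Nash-Williams theorem [Edm65]. So (A.1) gives the upper bound.

**Item 4.** Identify $V$ with the column span of $Y$, counting each cost $k$ times. Rescaling rows does not change costs.

For the lower bound, apply Lemma 3.3 to a lattice $\Gamma$ of rank $r$ that attains the height, with the $m$ coordinate functionals. Their squared norms on the span of $\Gamma$ sum to $r$. We obtain $\mathcal B$ with $\log|\mathcal B|\ge r$ and $\sum_{i\le m}\operatorname{len}(\mathcal B_i)^2\le Cr\operatorname{ht}(Y)^2\log(8m)$. Hence $\kappa\ge c/(\operatorname{ht}(Y)\sqrt{k\log(8m)})$.

For the upper bound, let $\mathcal B$ be an $a$-trap with $a=\kappa/2\ge c/\sqrt{km}$. Since $\log|\mathcal B|\le\sum_{i\le m}\log|\mathcal B_i|$, we have
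$$\sum_{i\le m}\big(k\operatorname{cost}_a(\mathcal B_i)-\log|\mathcal B_i|\big)\le0.$$
A row whose cost is attained by the second term contributes at least $\min_\ell(c\ell^2/m-\ell)\ge-Cm$. Any other row has $|\mathcal B_i|\ge2$ and contributes at least $(ka-1)\log2\ge c\sqrt{k/m}$. For $k\ge Cm^5$, rows of the latter kind therefore cannot occur.

So after translating and rescaling rows, $0\in\mathcal B\subset\mathbb Z^m$, and every $x\in\mathcal B$ satisfies $ka^2\|x\|_2^2\le\log|\mathcal B|$. Summing over the lattice generated by $\mathcal B$,
$$\sum_{x\ne0}e^{-ka^2\|x\|_2^2/2}\ge\frac{|\mathcal B|-1}{\sqrt{|\mathcal B|}}>\frac12.$$
By (3.3), $a\sqrt k\operatorname{ht}(Y)\le C\log(2m)$.

**Item 5.** For infinitely many $m$ there is a $0/1$ matrix $P$ with $m$ columns and $3m/32$ rows of weight $32$ whose kernel over $\mathbb F_2$ has minimum distance $\Omega(m)$ [Gal63]. Its real kernel has dimension $d\ge29m/32$. The real kernel also has minimum distance $\Omega(m)$: a real dependency among columns yields a primitive integer dependency, which is nonzero modulo $2$.

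Let the columns of $Y$ be an integer basis of the real kernel, and repeat each row of $Y$ exactly $k$ times. On $\{0,1\}^m$ the map $x\mapsto Px$ takes at most $33^{3m/32}\le2^{m/2}$ values. A largest fiber, translated to contain $0$, gives a set $\mathcal B\subset V$ with $|\mathcal B|\ge2^{m/2}$ and $\operatorname{len}(\mathcal B_i)\le1$ for all $i$. So $\kappa\ge\sqrt{\log2/(2k)}$, while (A.1) gives $\kappa\le1/\sqrt k$. ∎
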